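# Optimal uniform rates for censored kernel regression under α-mixing, with unbounded lifetimes and vanishing follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a regression function from right censored, polynomially α-mixing data, without assuming that lifetimes are bounded or that the probability of remaining under observation stays away from zero. An almost sure uniform rate is proved for a kernel estimator, for every mixing exponent $\nu>0$, and a minimax lower bound shows that its exponent is exact. The rate of Guessoum and Ould-Saïd is recovered under weaker assumptions. Censoring and dependence which are separately harmless can together slow down every estimator by a power of $n$.

**Keywords and phrases:** Censored data · Heavy tails · Kernel estimator · Minimax rate · Strong mixing.

**Mathematics Subject classification:** 62G08 · 62G20 · 62N02.

## 1. Introduction

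Let $(X_i,Y_i,C_i)_{i\ge1}$ be a strictly stationary sequence, where $X_i\in\mathbb R^d$ is a covariate, $Y_i\ge0$ a lifetime and $C_i\ge0$ a censoring time. The data are $Z_i=(X_i,T_i,\delta_i)$, $i\le n$, with $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. From them one wishes to recover
$$m(x)=\mathbb E(Y\mid X=x)$$
uniformly on a compact set $\mathcal C$.

For complete independent data the optimal rates are due to Stone [18]. Liebscher [13], Hansen [10] and Kristensen [11] obtain the same rates under α-mixing, with moments of order greater than two and sufficiently fast mixing. Lovas and Tukora [14] give deviation bounds for median-of-means kernel estimators under α-mixing and weak moment conditions.

Under censoring, Beran [1] introduced the local Kaplan–Meier estimator, and Maillot and Viallon [15] proved uniform laws of the logarithm for independent data. Mixing data are treated by El Ghouch and Van Keilegom [7] for transformed responses, and by Bouhadjera and Ould Saïd [2] for relative error regression. The closest result to ours is Theorem 3.1 of Guessoum and Ould-Saïd [9]. For a Kaplan–Meier weighted kernel estimator $m_n$, it states that
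$$\sup_{x\in\mathcal C}|m_n(x)-m(x)|=O\Big(\sqrt{\log n/(nh_n^d)}+h_n\Big)\quad a.s.\tag{1}$$
It requires that $Y$ have a finite right endpoint which $C$ exceeds with positive probability, and so excludes even exponential lifetimes. It also requires censoring independent of the whole sequence $(X_i,Y_i)$, bounded joint densities for $(X_i,X_j)$, and $\alpha(k)=O(k^{-\nu})$ with $\nu$ larger than $d+4$.

Our purpose is to relax all these conditions and to find the best rate which then remains possible. The first condition is replaced by
$$\mathbb E(Y\mathbb 1_{\{Y\ge t\}}\mid X)\le A\,\mathbb P(T\ge t\mid X)^\theta$$
for some $\theta\in(0,1]$. The setting of [9] has $\theta=1$. We determine the minimax exponent for all $\theta$, all $\nu>0$, all dimensions and all degrees of smoothness. For instance, when $d=1$, $m$ is Lipschitz and the joint densities are bounded, the usual exponent $1/3$ can be kept if and only if $\theta\ge1/2+1/\nu$. To our knowledge, the regimes created by the interaction of $\theta<1$ with $\nu<\infty$ are new.

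Several of our tools are borrowed. The median of means goes back to Nemirovsky and Yudin [16], and is used for mixing data in [12, 14]. Nested medians are the remedian of Rousseeuw and Bassett [17]. The lower bound combines the two-point argument for heavy tails of Devroye *et al.* [5] with Markov chains that linger in rare states, in the spirit of Doukhan, Massart and Rio [6].

Section 2 defines the estimator and Section 3 states the results. Examples are given in Section 4, and proofs in Section 5.

## 2. Definition of estimators

Write $\bar G(t|x)=\mathbb P(C\ge t\mid X=x)$ and $Pf=\mathbb Ef(Z_1)$.

**Definition 2.1** *The mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $j\ge1$, $E\in\sigma(Z_i,\,i\le j)$ and $E'\in\sigma(Z_i,\,i\ge j+k)$.*

We first replace sample means by medians. Fix an integer $J$, let $n'$ be the largest power of $2$ not exceeding $n$, and put
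$$R=2\lceil\log n'\rceil+1,\qquad q=\lfloor n'/(2\cdot3^JR)\rfloor .$$
Take $3^JR$ successive blocks of $q$ observations, separated by gaps of length $q$, and average $f$ over each block. Replace each run of $R$ averages by its median. Then, $J$ times, replace each run of three values by its median. Call the result $\tilde Pf$. The map $\tilde P$ is monotone and positively homogeneous, and $|\tilde Pf-\tilde Pf'|\le\|f-f'\|_\infty$.

Let $K$ be a kernel and $h$ a bandwidth. For $x\in\mathcal C$ and a multi-index $k$, set
$$K_k(z)=K(z)\prod_{i=1}^d(1+z_i)^{k_i},\qquad W_k=h^{-d}K_k\Big(\frac{X-x}h\Big).$$
Define a nonincreasing function $\tilde B$ and discrete measures $\tilde H_k$ on $[0,\infty)$ by
$$\tilde B(t)=\tilde P[W_0\mathbb 1_{\{T\ge t\}}],\qquad\tilde H_k([t,\infty))=\tilde P[W_k\,\delta\,\mathbb 1_{\{T\ge t\}}].$$
Given a threshold $\varepsilon>0$, we keep only the times in $\mathcal I=\{t\ge0:\tilde B(t)\ge\varepsilon\}$. On $\mathcal I$, we estimate $\bar G(t|x)$ by an exponential form of Beran's estimator,
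$$\tilde G(t)=\frac{\tilde B(t)}{\tilde B(0)}\,e^{\tilde\Lambda(t)},\qquad\tilde\Lambda(t)=\int_{[0,t)}\frac{d\tilde H_0}{\tilde B}.$$
Finally, for a smoothness index $s>0$ and $|k|,|l|<s$, put
$$\tilde r_k=\int_{\mathcal I}\frac t{\tilde G(t)}\,d\tilde H_k(t),\qquad\tilde\Gamma_{kl}=\tilde PW_{k+l},\qquad\hat m_{n,h,\varepsilon}(x)=\mathbf 1^\top\tilde\Gamma^{-1}\tilde r.\tag{2}$$
Here $\mathbf 1$ is the vector of ones, and the estimator is $0$ if $\tilde\Gamma$ is singular. For $s\le1$, (2) is the ratio $\tilde r_0/\tilde B(0)$, a weighted Nadaraya–Watson estimator as in [9].

## 3. Assumptions and main results

Fix a bounded open set $\mathcal U\supset\mathcal C$ and a constant $A\ge1$.

**H1)** $K$ is a Lipschitz probability density supported by $[-1,1]^d$.

**H2)** $\alpha(k)\le Ak^{-\nu}$ for some $\nu>0$.

**H3)** On $\mathcal U$, $X$ has a density lying between $1/A$ and $A$.

**H4)** For some $\chi\in[0,1]$, $\mathbb P(X_1\in Q,\,X_j\in Q)\le A|Q|^{1+\chi}$ for all $j\ge2$ and all cubes $Q\subset\mathcal U$.

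**H5)** For each $x\in\mathcal C$ there is a polynomial $p_x$ of degree less than $s$ such that $|m(x')-p_x(x')|\le A\|x'-x\|^s$ on $\mathcal U$.

**H6)** $Y$ has a continuous distribution function, $Y$ and $C$ are independent given $X$, and
$$|\bar G(t|x')-\bar G(t|x)|\le A\|x'-x\|^s\,\bar G(t|x)\qquad(t\ge0,\ x\in\mathcal C,\ x'\in\mathcal U).$$

**H7)** For some $\theta\in(0,1]$,
$$\mathbb E(Y\mathbb 1_{\{Y\ge t\}}\mid X=x)\le A\,\mathbb P(T\ge t\mid X=x)^\theta\qquad(t\ge0,\ x\in\mathcal U).$$

**Remark 3.1** *Conditions of type H4 appear in Ferraty and Vieu [8]. Bounded joint densities give $\chi=1$, while for $\chi=0$ H4 follows from H3. Assumption H6 concerns a single index $i$. Its inequality is trivial when $C_i$ is independent of $(X_i,Y_i)$, and for $s\le1$ it allows censoring to depend on the covariate.*

Put
$$\omega=1+\frac1\nu,\qquad\zeta=\Big(\theta-\frac\omega2\Big)_+,\qquad\gamma=\frac{\nu\wedge1}3,\qquad N=\frac n{\log n},$$
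and take $J>(4d+8)/\gamma$. The following quantities depend on $n$ and $h$:
$$a=\frac1{Nh^d},\qquad b=\frac1{N^{1/\omega}h^d},\qquad c=h^{\chi d},$$
$$\varepsilon_0=\max\{a,\ b\wedge\sqrt{bc}\},\qquad D=\min\{(bc)^{\theta/2},\ b^{\theta-\zeta}c^\zeta\}.$$
Let $\lambda_1=\log n$ if $\theta=1/2$, and $\lambda_2=\log^2n$ if $\theta\in\{\omega/2,1\}$. Otherwise these factors equal $1$. Define
$$\mathcal E_n(h,\varepsilon)=h^s+\varepsilon^\theta+\lambda_1a^{\min(\theta,1/2)}+\lambda_2D.$$
Call $(h,\varepsilon)$ *admissible* if $\varepsilon\ge\varepsilon_0$ and $\mathcal E_n(h,\varepsilon)\le1/\log n$. Let $\mathcal P$ be the class of processes satisfying H2–H7 with given $A,\nu,\chi,s,\theta$.

**Theorem 3.1** *Under H1, there is a constant $M$ such that, for every process in $\mathcal P$ and every $n\ge M$, with probability at least $1-Mn^{-\gamma}$,*
$$\sup_{x\in\mathcal C}|\hat m_{n,h,\varepsilon}(x)-m(x)|\le M\,\mathcal E_n(h,\varepsilon)\quad\text{for all admissible }(h,\varepsilon).\tag{3}$$
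*Almost surely, (3) holds for all large $n$.*

**Corollary 3.1** *Suppose also that $\chi=1$, $\theta>1/2+1/\nu$, and $n^{\iota-1}\le h_n^d\le n^{-\iota}$ for some $\iota>0$. With $\varepsilon=a^{1/(2\theta)}$,*
$$\sup_{x\in\mathcal C}|\hat m_{n,h_n,\varepsilon}(x)-m(x)|=O\Big(\sqrt{\log n/(nh_n^d)}+h_n^s\Big)\quad a.s.$$

**Remark 3.2** *After a shift making $Y$ positive, the model of [9] satisfies H2–H7 with $s=\chi=\theta=1$. (We read their Assumption A6 on a neighbourhood of $\mathcal C$, as their proof does.) Their Assumption A7 implies our bandwidth condition. Thus (2) attains the rate (1) in their model, and $\nu>2$ suffices in every dimension.*

To state the optimal rate, let $u=d/s$ and
$$\kappa=\max\{\kappa_0,\ \min(\kappa_1,\kappa_2)\},$$
where
$$\kappa_0=\max\Big(2,\frac1\theta\Big)+u,\qquad\kappa_1=\max\Big(2,\frac\omega\theta\Big)+(\omega-2\chi\zeta)u,\qquad\kappa_2=\omega\Big(\frac2\theta+(1-\chi)u\Big).$$

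**Theorem 3.2** *i) Let $\Delta=(\log n/n)^{1/\kappa}$, $h=\Delta^{1/s}$ and $\varepsilon=\Delta^{1/\theta}$. Under H1–H7,*
$$\sup_{x\in\mathcal C}|\hat m_{n,h,\varepsilon}(x)-m(x)|=O\Big((\lambda_1\vee\lambda_2)\Big(\frac{\log n}n\Big)^{1/\kappa}\Big).$$
*This holds almost surely, and also with probability $1-O(n^{-\gamma})$ uniformly over $\mathcal P$.*

*ii) Let $A$ be large enough and $x_0\in\mathcal C$. There is $c_0>0$ such that, for $0<y\le c_0n$ and every estimator $m^*_n$,*
$$\sup_{\mathcal P}\ \mathbb P\Big\{|m_n^*(x_0)-m(x_0)|\ge\frac14\Big(\frac yn\Big)^{1/\kappa}\Big\}\ge\frac{e^{-y}}{12}.$$
*The supremum may be restricted to either of the following subclasses:*

- *(a) $Y\le4$, and $C_i$ is independent of $(X_i,Y_i)$ for each $i$;*
- *(b) the sequences $(C_i)$ and $(X_i,Y_i)$ are independent.*

**Remark 3.3** *Taking $y=1$ shows that $1/\kappa$ is the minimax exponent for all values of the parameters. Taking $y=(\gamma/2)\log n$ shows that the logarithm is also necessary at the confidence level of i). At that level the rate is therefore exact up to constants, unless $\theta\in\{1/2,\omega/2,1\}$, where a logarithmic gap may remain. The choice of $(h,\varepsilon)$ in i) uses the parameters of the class, and we do not address adaptation.*

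## 4. Examples

Suppose that $\bar G(t|x)\ge A^{-1}\mathbb P(Y\ge t\mid X=x)^\beta$ for some $\beta>0$.

- If $Y$ is bounded, H7 holds with $\theta=1/(1+\beta)$.
- If $\mathbb E(Y^r\mid X)$ is bounded for some $r>1$, Hölder's inequality gives $\theta=(1-1/r)/(1+\beta)$.
- For exponential lifetimes with rates at least $\mu_0$ and exponential censoring with rate $\mu_1$, every $\theta<\mu_0/(\mu_0+\mu_1)$ is therefore allowed.

When $\chi=1$, the classical exponent $s/(2s+d)$ is minimax exactly when
$$\theta\ge\max\Big\{\frac12,\ \min\Big(\frac12+\frac1\nu,\ \frac{2\omega}{2+u}\Big)\Big\}.$$
The table gives some values for $s=\chi=1$.

| $d$ | $\theta$ | dependence | active term | exponent $1/\kappa$ |
|---|---|---|---|---|
| 1 | 1 | $\nu=3$ | $\kappa_0$ | $1/3$ |
| 1 | 3/5 | independent | $\kappa_0$ | $1/3$ |
| 1 | 3/5 | $\nu=3$ | $\kappa_1$, $\zeta=0$ | $9/32$ |
| 1 | 3/4 | $\nu=3$ | $\kappa_1$, $\zeta>0$ | $6/19$ |
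| 2 | 3/5 | $\nu=3$ | $\kappa_2$ | $9/40$ |

The first three rows show a loss which neither the tail condition nor the dependence causes alone. In the regime of the last row the exponent is $\theta\nu/(2\nu+2)$, which involves neither $s$ nor $d$.

## 5. Proofs

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $J$, $\mathcal C$, $\mathcal U$ and the parameters of $\mathcal P$. For the upper bounds, $n$ is large, $h^d\ge1/(2n')$, and $h\le h_0$, where $h_0\le1$ is such that $\mathcal C+[-h_0,h_0]^d\subset\mathcal U$. Note that $q\asymp N$.

We use two covariance inequalities. Let $\xi,\xi'$ be measurable with respect to σ-fields whose mixing coefficient is $\alpha$. For real variables (Davydov [3]),
$$|\mathrm{cov}(\xi,\xi')|\lesssim\alpha^{1/2}\|\xi\|_\infty\|\xi'\|_2.\tag{4}$$
For bounded variables in a separable Hilbert space (Dehling and Philipp [4], Lemma 2.2),
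$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\xi'\|_\infty.\tag{5}$$

Define
$$\Phi(w)=\int_0^1\min(w,y^{-\nu})\,dy,\qquad e(z)^2=az+b^2\,\Phi\Big(\frac{z\wedge c}b\Big),\qquad\bar e(z)=z\wedge e(z).$$
The function $e$ is nondecreasing and $e(z)/\sqrt z$ is nonincreasing. Hence $\bar e$ is nondecreasing and subadditive. Since $\Phi(w)\le w$, we have $e(\varepsilon_0)^2\le a\varepsilon_0+b(\varepsilon_0\wedge c)\le2\varepsilon_0^2$, and so
$$e(z)/z\le\sqrt{2\varepsilon_0/z}\qquad(z\ge\varepsilon_0).\tag{6}$$

Theorem 3.1 rests on five lemmas. The first shows that, in $L^1$, covariances at lags beyond $q^{1/(\nu+1)}$ can be ignored. Let $P_qf$ denote the average of $f$ over one block.

**Lemma 5.1** *Let $x\in\mathcal C$, and let $0\le f\lesssim1$ vanish unless $X\in x+[-h,h]^d$. With $z=h^{-d}Pf$,*
$$h^{-d}\,\mathbb E|P_qf-Pf|\lesssim\bar e(z).$$

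**Proof of Lemma 5.1:** The bound $2z$ is immediate. By H2–H4 and (5),
$$|\mathrm{cov}(f(Z_1),f(Z_{1+k}))|\lesssim\min\{h^d(z\wedge c),\,k^{-\nu}\}.$$
Let $L=\lceil q^{1/(\nu+1)}\rceil$. Cut the block into at most $2q/L$ pieces of length $L$, the last one possibly shorter. Let $U_i$ be the centred sum over piece $i$. Then $\mathbb EU_i^2\lesssim LV$, where
$$V=zh^d+\sum_{k=1}^L\min\{h^d(z\wedge c),\,k^{-\nu}\}.$$

Let $\mathcal F_i$ be generated by the first $i$ pieces, and trivial for $i\le0$. Along indices of one parity, the variables $U_i-\mathbb E(U_i|\mathcal F_{i-2})$ are martingale differences. Their sum therefore has $L^1$ norm $\lesssim\sqrt{qV}$. Applying (4) with $\xi=\operatorname{sign}\mathbb E(U_i|\mathcal F_{i-2})$ gives
$$\sum_i\mathbb E|\mathbb E(U_i|\mathcal F_{i-2})|\lesssim\frac qL\,L^{-\nu/2}\sqrt{LV}\le\sqrt{qV}.$$
Thus $\mathbb E|P_qf-Pf|\lesssim\sqrt{V/q}$. Finally $L^{-\nu}\asymp L/q\asymp bh^d$. Bounding the sum in $V$ by an integral yields $V/(qh^{2d})\lesssim e(z)^2$. ∎

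**Lemma 5.2** *Let $\mathcal G$ be a nonrandom set of at most $n^{4d+8}$ bounded functions. With probability $1-O(n^{-\gamma})$,*
$$|\tilde Pf-Pf|\le12\,\mathbb E|P_qf-Pf|\quad\text{for all }f\in\mathcal G.$$

**Proof of Lemma 5.2:** Say that $f$ is *bad* at a block, or at one of the medians, if the value computed there differs from $Pf$ by more than $12\,\mathbb E|P_qf-Pf|$. At a block this has probability at most $1/12$. A median is bad only if a majority of its inputs are bad.

Consider a median of $R$ blocks, which we call a median of level $0$. Replace the $R$ indicators of badness by independent copies, one at a time, starting from the last. Each replacement changes the probability of a majority by the covariance between one indicator and a bounded function of the earlier ones. This covariance is $O(\alpha(q))$. So $f$ is bad at level $0$ with probability at most
$$2^R\,12^{-R/2}+O(R\alpha(q))\lesssim n^{-2\gamma}.$$
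Since $J$ is fixed, the same order holds at every median of level $j\le J$.

Put $k_j=|\mathcal G|n^{-\gamma j}$. We show by induction that, at a median of level $j$, the number of bad functions exceeds $k_j$ with probability $O(n^{-\gamma})$. This is trivial for $j=0$.

For $j\ge1$, take two of the three inputs. Let $\xi,\xi'\in\mathbb R^{\mathcal G}$ be the indicator vectors of their bad sets, each replaced by $0$ when the set has more than $k_{j-1}$ elements. Their Euclidean norms are at most $k_{j-1}^{1/2}$. The coordinates of $\mathbb E\xi$ sum to at most $k_{j-1}$, and those of $\mathbb E\xi'$ are $O(n^{-2\gamma})$. By (5),
$$\mathbb E\langle\xi,\xi'\rangle\lesssim k_{j-1}\big(n^{-2\gamma}+\alpha(q)\big)\lesssim k_jn^{-\gamma}.$$
Markov's inequality and the induction hypothesis show that the two bad sets share more than $k_j/3$ elements with probability $O(n^{-\gamma})$. The bad set at level $j$ lies in the union of the three pairwise intersections, which completes the induction. Since $k_J<1$, the lemma follows. ∎

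**Lemma 5.3** *There is an event $\Omega_{n'}$ of probability $1-O(n^{-\gamma})$, depending on $n$ only through $n'$, on which*
$$|\tilde Pg-Pg|\lesssim\bar e(Pg)+n^{-2}$$
*for all $x\in\mathcal C$, all $h$, all $t\ge0$, all $|k|<2s$, and $g=W_k\mathbb 1_{\{T\ge t\}}$ or $g=W_k\,\delta\,\mathbb 1_{\{T\ge t\}}$.*

**Proof of Lemma 5.3:** Replacing $n$ by $n'$ changes $\bar e$ by a bounded factor, so suppose $n=n'$. Choose a net of mesh $n^{-4}$ for the pairs $(x,h)$, with $O(n^{4d+4})$ points. Moving to the nearest net point changes $K_k((X-x)/h)$ by $O(n^{-3})$, uniformly in $X$.

Using quantiles of $T$, choose $O(n^3)$ half-lines (open, closed or empty) such that each $[t,\infty)$ lies between two of them whose probabilities differ by at most $n^{-3}$.

Apply Lemmas 5.1 and 5.2 to the resulting functions $h^dg$. The monotonicity and Lipschitz property of $\tilde P$ extend the bound to all $(x,h,t)$. Since $h^{-d}\lesssim n$, the extended bound is of order $\bar e(Pg+O(n^{-2}))+n^{-2}$. We conclude by the subadditivity of $\bar e$. ∎

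**Lemma 5.4** *Suppose $\varepsilon_0\le1$. Let $z_j=2^{-j}z_0$, $0\le j\le j^*$, where $z_0\asymp1$ and $z_{j^*}\gtrsim\varepsilon_0$. Then*
$$\sum_jz_j^{\theta-1}e(z_j)\lesssim\lambda_1a^{\min(\theta,1/2)}+\lambda_2D.$$

**Proof of Lemma 5.4:** There are $O(\log n)$ terms. Since $a\lesssim z_j\lesssim1$, the first part of $e$ contributes
$$\sqrt a\sum_jz_j^{\theta-1/2}\lesssim\lambda_1a^{\min(\theta,1/2)}.$$
It remains to bound $\Sigma=b\sum_jz_j^{\theta-1}\Phi((z_j\wedge c)/b)^{1/2}$. As $\zeta\le\theta/2$,
$$D=(bc)^{\theta/2}\ \text{ if }c\le b,\qquad D=b^\theta(c/b)^\zeta\ \text{ if }c>b.\tag{7}$$

If $c\le b$, then $z_j\gtrsim\sqrt{bc}$, and $\Sigma\le\sqrt{bc}\sum_jz_j^{\theta-1}\lesssim\lambda_2D$.

If $c>b$, then $w_j=z_j/b\gtrsim1$ and
$$\Sigma=b^\theta\sum_jw_j^{\theta-1}\,\Phi\big(w_j\wedge(c/b)\big)^{1/2}.$$

- For $\nu>1$ we have $\Phi(w)\lesssim w^{1-1/\nu}$. The terms are bounded by a multiple of $w_j^{\theta-\omega/2}$ up to $w_j=c/b$. Beyond that point the bound decays geometrically if $\theta<1$ and is constant if $\theta=1$. The sum is thus $\lesssim\lambda_2(c/b)^\zeta$.
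- For $\nu\le1$ we have $\zeta=0$ and $\Phi(w)\le1+\log_+w$. The sum is bounded if $\theta<1$, and is $O(\log^{3/2}n)$ if $\theta=1$.

In both cases $\Sigma\lesssim\lambda_2D$. ∎

**Lemma 5.5** *Let $r_k=\mathbb E(W_kY)$. On $\Omega_{n'}$, for all admissible $(h,\varepsilon)$, all $x\in\mathcal C$ and all $|k|<s$,*
$$|\tilde r_k-r_k|\lesssim\mathcal E_n(h,\varepsilon).$$

**Proof of Lemma 5.5:** Admissibility gives $h^s\le1/\log n$ and $1/n\le a\le\varepsilon\le1$. Write $\bar G=\bar G(\cdot|x)$ and
$$S(t)=\mathbb E[W_0\mathbb 1_{\{Y\ge t\}}],\qquad B=S\bar G,\qquad H_k(dt)=\bar G(t)\,\mathbb E[W_k\mathbb 1_{\{Y\in dt\}}].$$
Then $B(0)\asymp1$ and $H_k([t,\infty))\lesssim B(t)$. By H6, the expectations $P[W_0\mathbb 1_{\{T\ge t\}}]$ and $P[W_k\delta\mathbb 1_{\{T\ge t\}}]$ equal $B(t)$ and $H_k([t,\infty))$ up to factors $1+O(h^s)$. Lemma 5.3 therefore gives
$$|\tilde B(t)-B(t)|+|(\tilde H_k-H_k)([t,\infty))|\lesssim\bar e(B(t))+h^sB(t)+n^{-2}.\tag{8}$$
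By H7 and Jensen's inequality,
$$tS(t)\le\mathbb E[W_0Y\mathbb 1_{\{Y\ge t\}}]\lesssim B(t)^\theta.\tag{9}$$

*The discarded times.* By (6) and (8), $B/2\le\tilde B\le2B$ wherever $B$ exceeds a large constant times $\varepsilon$. Also $\tilde B\lesssim B+n^{-2}$ everywhere. It follows that $\tilde B\asymp B\gtrsim\varepsilon$ on $\mathcal I$, and $B\lesssim\varepsilon$ on its complement, which is a half-line. By (9),
$$0\le r_k-\int_{\mathcal I}\frac t{\bar G(t)}\,dH_k(t)\lesssim\varepsilon^\theta.\tag{10}$$
If $\mathcal I$ is empty, we are done.

*Decomposition of $\mathcal I$.* Put $z_j=2^{-j}B(0)$ and
$$\mathcal I_j=\{t\in\mathcal I:\ z_{j+1}<B(t)\le z_j\},\qquad\rho_j=\frac{e(z_j)}{z_j}+h^s.$$
Each $\mathcal I_j$ is an interval, and only indices with $z_j\gtrsim\varepsilon$ occur. For these, $j\lesssim\log n$ and $e(z_j)\gtrsim1/n$. The monotonicity properties of $e$ and (6) give
$$\bar\rho_j:=\sum_{i\le j}\rho_i\lesssim\frac{e(z_j)}{z_j}+(j+1)h^s\lesssim1.\tag{11}$$

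By (8) and its one-sided limits, $|(\tilde H_k-H_k)(I)|\lesssim z_j\rho_j$ for every interval $I\subset\mathcal I_j$. In particular $\tilde H_k(\mathcal I_j)\lesssim z_j$. The upper level sets of a monotone function $g\ge0$ are intervals, so integrating over the levels gives
$$\Big|\int_Ig\,d(\tilde H_k-H_k)\Big|\lesssim z_j\rho_j\sup_Ig.\tag{12}$$

*The weights.* Let $\Lambda(t)=\int_{[0,t)}dH_0/B$. Since $S$ is continuous, $\Lambda=\log(S(0)/S)$ and $\bar G=Be^\Lambda/B(0)$ on $\mathcal I$. Write
$$d\tilde\Lambda-d\Lambda=\Big(\frac1{\tilde B}-\frac1B\Big)d\tilde H_0+\frac{d(\tilde H_0-H_0)}B.$$
By (8) and (12), each term has integral $O(\rho_i)$ over any interval contained in $\mathcal I_i$. Hence $|\tilde\Lambda-\Lambda|\lesssim\bar\rho_j$ on $\mathcal I_j$. There we also have $|\log(\tilde B/B)|\lesssim\rho_j$, while $|\log(\tilde B(0)/B(0))|\lesssim\rho_0$. Since $\bar\rho_j\lesssim1$,
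$$|\bar G/\tilde G-1|\lesssim\bar\rho_j\quad\text{on }\mathcal I_j.\tag{13}$$

*Conclusion.* The function $t/\bar G(t)=tS(t)/B(t)$ is nondecreasing, and by (9) it is $O(z_j^{\theta-1})$ on $\mathcal I_j$. From (12) and (13),
$$\Big|\int_{\mathcal I_j}\frac t{\tilde G}\,d\tilde H_k-\int_{\mathcal I_j}\frac t{\bar G}\,dH_k\Big|\lesssim z_j^\theta\bar\rho_j.$$
Sum over $j$, using (11), Lemma 5.4 and $\sum_j(j+1)2^{-j\theta}<\infty$. Adding (10) gives the result. ∎

**Proof of Theorem 3.1:** Let $\Gamma_{kl}=PW_{k+l}$. By H1 and H3, the eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$. By (9) at $t=0$, the vector $r$ is bounded.

The polynomials $\prod_i(1+z_i)^{k_i}$, $|k|<s$, form a basis of the polynomials of degree less than $s$, and all equal $1$ at the origin. Expanding $p_x(x+hz)$ in this basis and using H5, we get
$$\mathbf 1^\top\Gamma^{-1}r=m(x)+O(h^s).$$

On $\Omega_{n'}$, Lemmas 5.3 and 5.4 give $\|\tilde\Gamma-\Gamma\|\lesssim e(1)\lesssim\mathcal E_n\le1/\log n$. Hence $\tilde\Gamma$ is invertible and $\|\tilde\Gamma^{-1}-\Gamma^{-1}\|\lesssim\mathcal E_n$. Lemma 5.5 now yields (3). As $\sum_j\mathbb P(\Omega_{2^j}^c)<\infty$, the Borel–Cantelli lemma gives the almost sure statement. ∎

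**Proof of Corollary 3.1:** By (7), in all cases,
$$\varepsilon_0^\theta\le\max(a^\theta,D).\tag{14}$$
Here $\zeta>0$, and
$$D\le b^{\omega/2}c^\zeta=\sqrt a\;h_n^{d(\theta-1/2-1/\nu)}.$$
So $\lambda_2D=o(\sqrt a)$, the pair $(h_n,\varepsilon)$ is admissible for large $n$, and $\mathcal E_n\lesssim h_n^s+\sqrt a$. ∎

**Proof of Theorem 3.2 i):** We have $a=\Delta^{\kappa-u}$, $b=\Delta^{\kappa/\omega-u}$ and $c=\Delta^{\chi u}$. Substitution shows that
$$a^{\min(\theta,1/2)}\le\Delta\iff\kappa\ge\kappa_0,\qquad b^{\theta-\zeta}c^\zeta\le\Delta\iff\kappa\ge\kappa_1,\qquad(bc)^{\theta/2}\le\Delta\iff\kappa\ge\kappa_2.$$
Therefore $\mathcal E_n\le4(\lambda_1\vee\lambda_2)\Delta$. By (14), the pair $(h,\varepsilon)$ is admissible for large $n$, and Theorem 3.1 applies. ∎

**Proof of Theorem 3.2 ii):** We construct two processes which can be told apart only through rare observations arriving in bursts.

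After an affine change of variable, $\mathcal U\subset[0,1]^d$. Now put $\Delta=(y/n)^{1/\kappa}$, $h=\Delta^{1/s}$ and $v=h^d=\Delta^u$. Let $Q$ be the cube of side $h$ centred at $x_0$. If $c_0$ is small, then $Q\subset\mathcal U$ and $v\le1/2$. Fix a smooth function $\varphi$ with values in $[0,1]$, supported by $[-1/2,1/2]^d$, with $\varphi(0)=1$.

*The marginal laws.* Given $p\in(0,1]$, take
$$(\tau,\sigma,g)=(1,\,p^\theta,\,p^{1-\theta})\ \text{ in case (a)},\qquad(\tau,\sigma,g)=(p^{\theta-1},\,p,\,1)\ \text{ in case (b)}.$$
In both cases $\sigma g=p$ and $\sigma\tau=p^\theta$. For $\eta\in[-1,1]$ define a law $\Pi_\eta$ as follows.

- $X$ is uniform on $[0,1]^d$.
- Independently of $X$, the lifetime is *long* with probability $\sigma$. Otherwise it is uniform on $[0,1]$.
- A long lifetime is uniform on $[3\tau,4\tau]$ with probability $\frac12\{1+\eta\varphi((X-x_0)/h)\}$, and otherwise uniform on $[2\tau,3\tau]$.
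- Independently of $(X,Y)$, $C=5\tau$ with probability $g$, and otherwise $C=3/2$.

In case (b), $C$ is constant, so the two sequences will be independent. Assumptions H3 and H6 are clear. The regression function is a constant free of $\eta$ plus $\frac12p^\theta\eta\,\varphi((x-x_0)/h)$. We compare $\eta=0$ with $\eta=\eta_1:=\Delta p^{-\theta}$. Then H5 holds, and the two values of $m(x_0)$ differ by $\Delta/2$.

We check H7. For $t>1$, let $\pi$ be the probability that a long lifetime is at least $t$, given $X=x$. The left side of H7 is at most $4p^\theta\pi$, while $\mathbb P(T\ge t\mid x)\ge p\pi$. For $t\le1$, the left side is at most $\mathbb P(T\ge t\mid x)+4p^\theta$, while $\mathbb P(T\ge t\mid x)\ge p$. So H7 holds with constant $5$.

The event $E=\{X\in Q,\ Y\text{ long},\ C=5\tau\}$ has probability $pv$ for every $\eta$. Given $E^c$, the law of the observation $(X,T,\delta)$ does not depend on $\eta$.

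*The processes.* Take $f,\varrho,\mu\in(0,1]$ with $f\varrho=pv$. Let $(\Xi_i)$ be a stationary Markov chain on $\{0,1,-1\}$ with marginal law
$$\pi_\eta=\Big(1-f,\ \frac{f(1+\eta)}2,\ \frac{f(1-\eta)}2\Big).$$
At each step it is redrawn from $\pi_\eta$ with probability $\mu$, and otherwise stays put. Given the chain, the triples $(X_i,Y_i,C_i)$ are independent, with law
$$\Pi_\eta(\cdot|E^c)\ \text{ if }\Xi_i=0,\qquad(1-\varrho)\,\Pi_\eta(\cdot|E^c)+\varrho\,\Pi_{\Xi_i}(\cdot|E)\ \text{ if }\Xi_i=\pm1.$$
Since $\Pi_\eta$ is affine in $\eta$, each triple has law $\Pi_\eta$.

If $\mu=1$, the triples are independent, and H2 and H4 hold. They also hold if
$$\mu=f^{1/\nu}\quad\text{and}\quad f\varrho^2\le v^{1+\chi}.\tag{15}$$
Indeed, $\alpha(k)$ is at most the absolute regularity coefficient of the chain, which equals
$$(1-\mu)^k\sum_\xi\pi_\eta(\xi)(1-\pi_\eta(\xi))\le2\mu^\nu e^{-\mu k}\le2\nu^\nu k^{-\nu}.$$
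Moreover, for a cube $Q'\subset\mathcal U$,
$$\mathbb P(X_i\in Q'\mid\Xi)\le2|Q'|+\varrho\,\mathbb 1_{\{\Xi_i\ne0\}}\min(1,|Q'|/v).$$
Conditional independence and the Cauchy–Schwarz inequality then give
$$\mathbb P(X_1\in Q',X_j\in Q')\le8|Q'|^2+2f\varrho^2(|Q'|/v)^{1+\chi}\le10|Q'|^{1+\chi}.$$

*The information.* The conditional law of $(Z_1,\dots,Z_n)$ given the chain does not depend on $\eta$. The chain uses on average at most $1+n\mu$ independent draws from $\pi_\eta$, and $\mathrm{KL}(\pi_{\eta_1}\|\pi_0)\le f\eta_1^2$. So the Kullback–Leibler divergence between the two sample laws satisfies
$$\mathrm{KL}\le1+n\mu f\eta_1^2.\tag{16}$$

*Choice of parameters.* With $f=pv/\varrho$, consider the following five choices.

| condition | $p$ | $\varrho$ | $\mu$ | exponent of $\Delta$ in $\mu f\eta_1^2$ |
|---|---|---|---|---|
| none | $1$ | $1$ | $1$ | $2+u$ |
| none | $\Delta^{1/\theta}$ | $1$ | $1$ | $1/\theta+u$ |
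| $\theta\chi u\le1$ | $\Delta^{1/\theta}$ | $1$ | $f^{1/\nu}$ | $\omega(1/\theta+u)$ |
| $\theta\chi u\le1$ | $v^\chi$ | $1$ | $f^{1/\nu}$ | $2-2\theta\chi u+\omega(1+\chi)u$ |
| $\theta\chi u>1$ | $\Delta^{1/\theta}$ | $v^\chi/p$ | $f^{1/\nu}$ | $\kappa_2$ |

In each row $p,\varrho,f,\eta_1\le1$, and (15) holds in the last three. The larger of the first two exponents is $\kappa_0$. The third equals $\kappa_1$ when $\zeta=0$, and the fourth equals $\kappa_1$ when $\zeta>0$. Hence some available row has exponent at least $\kappa$. For that row, (16) gives $\mathrm{KL}\le1+n\Delta^\kappa=1+y$.

By the Bretagnolle–Huber inequality ([19], Lemma 2.6), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. An estimate cannot be at distance less than $\Delta/4$ from both values of $m(x_0)$. Under one of the two processes it therefore errs by at least $\Delta/4$ with probability at least $\frac14e^{-1-y}\ge e^{-y}/12$. ∎

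**Remark 5.1** *We do not determine the exponent when restrictions (a) and (b) are imposed together, but a loss occurs there too. For $\theta<1$, take the marginal laws of case (a) with $p=\Delta^{1/\theta}$. Let the pairs $(X_i,Y_i)$ be independent, and let $(C_i)$ be an independent chain redrawn with probability $g^{1/\nu}$. Choose $\Delta$ so that $g^\omega=1/n$. With probability at least $(1-g)(1-1/n)^n$, every $C_i$ with $i\le n$ equals $3/2$, and the sample carries no information on $\eta$. No rate faster than $n^{-\theta/(\omega(1-\theta))}$ is then possible. For small $\theta$ this is slower than $n^{-1/\kappa_0}$.*
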